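\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Sn}{\mathbb{S}^{n}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Cl}{\mathrm{Cl}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\sd}{sd}

\title[A sharp gap for mean exit times]{A sharp gap for mean exit times from tubes around minimal hypersurfaces of high-dimensional spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Among the closed embedded minimal hypersurfaces of $\Sn$, the equator is the one whose tubes a Brownian particle leaves soonest. We ask which hypersurface comes second. Let $\Sigma$ be non-equatorial, with minimal focal distance at least $\theta$, and let $0<\delta<\pi/2-\theta$. We bound from above the volume outside the $\delta$-tube around $\Sigma$ and, for $n$ large in terms of $\delta$, we bound from below the mean exit time of a particle starting on $\Sigma$. Both bounds have an explicit exponential rate in $n$, which is optimal and strictly larger than the equatorial rate.

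When $\theta<\pi/4$ and $\delta$ are fixed and $n$ is large, we solve the extremal problem exactly. The only minimizer is the most unbalanced Clifford hypersurface with minimal focal distance at least $\theta$. This uses a rigidity theorem: under the same conditions on $\theta$ and $n$, if the average of $|A|^2$ is less than $2n-C_\theta\sqrt n$, then $\Sigma$ is a Clifford hypersurface.
\end{abstract}
\maketitle

\section{Introduction}

Let $X_t$ be the Brownian motion on the unit sphere $\Sn$, normalized to have generator $\Delta$, and let $\mu$ be the uniform probability measure. Throughout, $m=n-1$ and $\Sigma^m\subset\Sn$ is a closed embedded minimal hypersurface. Put
$$s(x)=\dist(x,\Sigma),\qquad T_\delta(\Sigma)=\{x\in\Sn: s(x)<\delta\}.$$
If $\tau$ is the first time at which $X_t\notin T_\delta(\Sigma)$, the \emph{mean exit time} of the tube is $w^\Sigma_\delta(x)=\mathbb{E}_x[\tau]\in[0,\infty]$. When $\Sigma$ is an equator it equals $u_\delta(s(x))$, where
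\begin{equation}\label{equator}
u_\delta(r)=\int_r^\delta\frac{\int_0^t\cos^m l\,dl}{\cos^m t}\,dt .
\end{equation}
Up to powers of $n$, the number $u_\delta(0)$ is $\cos^{-m}\delta$. This growth reflects the concentration of measure around the equator, see \cite{MS}.

Bessa, Gimeno and Palmer \cite{BGP} proved that
\begin{equation}\label{bgp}
w^\Sigma_\delta(x)\geq u_\delta(s(x))\qquad\forall x\in T_\delta(\Sigma)
\end{equation}
whenever $\delta$ is less than the minimal focal distance $C(\Sigma)$, (see Section \ref{tubes}). Their theorem holds in any closed ambient manifold with ${\rm Ric}\geq n-1$. Gimeno and Torres-Valverde \cite{GT} extended the comparison with the totally geodesic model to every codimension in the sphere. Gimeno and Palmer \cite{GP} deduced from \eqref{bgp} that volume concentrates around minimal hypersurfaces whose focal distances are bounded below. None of these lower bounds for the exit time or for the volume of the tube is better than the totally geodesic one.

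In this article we ask what happens when the equator is excluded: \emph{how much longer must the particle stay in the tube, and which hypersurface releases it soonest?}

The candidates are the Clifford hypersurfaces
$$\Cl_j=\mathbb{S}^j(\sin\theta_j)\times\mathbb{S}^{m-j}(\cos\theta_j),\qquad \sin^2\theta_j=j/m,\quad 1\leq j\leq m/2 ,$$
for which $C(\Cl_j)=\theta_j$. The parallel hypersurface to $\Cl_j$ at signed distance $r$ has volume $e^{-m\Phi_{\theta_j}(r)}\vol(\Cl_j)$, where
\begin{equation}\label{Phi}
\Phi_\theta(r)=-\sin^2\theta\,\log\frac{\sin(\theta+r)}{\sin\theta}-\cos^2\theta\,\log\frac{\cos(\theta+r)}{\cos\theta},\qquad -\theta<r<\frac\pi2-\theta .
\end{equation}
We have $\Phi_\theta(r)>-\log\cos r$ for $r\neq0$. Moreover $\Phi_\theta(r)\sim r^2$ as $r\to0$, which is twice the equatorial rate. Our first result says that $\Phi_\theta$ governs every minimal hypersurface other than the equator.

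\begin{theorem}\label{gap}
There is an absolute constant $C$ with the following property. Let $\Sigma\subset\Sn$ be a closed embedded minimal hypersurface which is not an equator. Let $0<\theta\leq C(\Sigma)$ and $0<\delta<\pi/2-\theta$.
\begin{itemize}
\item[i)] In every dimension,
$$\mu\big(\Sn\setminus T_\delta(\Sigma)\big)\leq\exp\Big(-m\Phi_\theta(\delta)+\frac{C\sqrt n}{\cos(\theta+\delta)}\Big).$$
\item[ii)] If $n\geq n_0(\delta)$, then
$$w^\Sigma_\delta(x)\geq\exp\Big(m\Phi_\theta(\delta)-\frac{C\sqrt n}{\cos(\theta+\delta)}\Big)\qquad\forall x\in\Sigma .$$
\end{itemize}
For fixed $\theta<\pi/4$ and $\delta$, neither statement holds with a larger number in place of $\Phi_\theta(\delta)$.
\end{theorem}

The radius $\delta$ is allowed to exceed the focal distance. Under the hypothesis $\delta<C(\Sigma)$ of \cite{BGP}, we obtain the optimal exponential improvement of \eqref{bgp} in the sphere.

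\begin{cor}\label{corgap}
Let $\Sigma\subset\Sn$ be a closed embedded minimal hypersurface which is not an equator, let $0<\delta<C(\Sigma)$, and let $n\geq n_0(\delta)$. Then
$$w^\Sigma_\delta(x)\geq e^{\,m\Gamma(\delta)-C_\delta\sqrt n}\;u_\delta(s(x))\qquad\forall x\in T_\delta(\Sigma),$$
where
$$\Gamma(\delta)=-\cos^2\delta\,\log(1-\tan^2\delta)-\sin^2\delta\,\log2\;\geq\;(1-\log 2)\sin^2\delta .$$
For every $\delta\in(0,\pi/4)$, the constant $\Gamma(\delta)$ is the best possible.
\end{cor}

Our second main result removes the error term and identifies the extremal hypersurface. It is a comparison theorem like \eqref{bgp}, with a Clifford hypersurface as the model. The function $w^{\Cl_j}_\delta$ is constant on $\Cl_j$, and we denote this constant by $W_{j,\delta}$.

\begin{theorem}\label{exact}
Fix $0<\theta<\pi/4$ and $0<\delta<\pi/2-\theta$. There are $n_0$ and $c>0$, depending on $\theta$ and $\delta$, such that the following holds for $n\geq n_0$ and $k=\lceil m\sin^2\theta\rceil$. Let $\Sigma\subset\Sn$ be a closed embedded minimal hypersurface which is not an equator, with $C(\Sigma)\geq\theta$. Then
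$$w^\Sigma_\delta(x)\geq W_{k,\delta}\qquad\forall x\in\Sigma ,$$
and equality holds at some point if and only if $\Sigma$ is congruent to $\Cl_k$. If $\Sigma$ is not a Clifford hypersurface, then $w^\Sigma_\delta\geq e^{cn}W_{k,\delta}$ on $\Sigma$.
\end{theorem}

The corresponding question for the volume of $\Sigma$ is the Solomon--Yau conjecture, whose proof is announced in \cite{OAI}. There too the minimizer is a Clifford hypersurface. For exit times the answer depends on $\theta$: it is the most unbalanced product that the focal distance permits.

To pass from Theorem \ref{gap} to Theorem \ref{exact} we have to show that an almost extremal hypersurface is exactly a Clifford hypersurface. This is the role of the next result, in which $A$ denotes the shape operator.

\begin{theorem}\label{rigid}
For every $\theta>0$ there are $n_0$ and $C_\theta$ such that the following holds for $n\geq n_0$. If $\Sigma\subset\Sn$ is a closed embedded minimal hypersurface with $C(\Sigma)\geq\theta$ and
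$$\frac1{\vol(\Sigma)}\int_\Sigma|A|^2<2n-C_\theta\sqrt n ,$$
then $\Sigma$ is an equator or a Clifford hypersurface.
\end{theorem}

The closest earlier results are the pinching theorems that followed Simons \cite{Si}. Building on \cite{PT} and \cite{DX}, Lei, Xu and Xu \cite{LXX} characterized the Clifford hypersurfaces by the pointwise condition $m\leq|A|^2\leq m+m/18$. For embedded hypersurfaces, \cite{Jac} reaches the conclusion of Theorem \ref{rigid} from $|A|^2\leq m+c(m)$, for some $c(m)>0$. Theorem \ref{rigid} pinches only the average, and goes up to $(2-o(1))n$. In exchange, it needs a lower bound for the focal distance and a large dimension.

Theorem \ref{gap} is proved by the Alexandrov--Bakelman--Pucci method, as used by Cabr\'e \cite{Ca} and, on submanifolds, by Brendle \cite{Br}. We replace the Laplacian by the operator of a divergence-free positive tensor of the form $I+\beta A$; compare Serre \cite{Se}. The gain over the equator is analogous to the improved concentration of centered measures that comes from the Blaschke--Santal\'o inequality, see \cite{Fa}. For Theorem \ref{rigid} we choose the quadratic form that comes closest to vanishing on $\Sigma$, and we prove that it vanishes there identically.

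\begin{remark}
For fixed $\delta<\pi/4$, Theorem \ref{gap} improves the equatorial bounds as soon as $\sqrt n\,C(\Sigma)$ is large, see \eqref{dPhi}. This includes the minimal isoparametric hypersurfaces of \cite{FKM} with large multiplicities $m_1\leq m_2$, which have $C(\Sigma)=\frac12\arctan\sqrt{m_1/m_2}$. Theorems \ref{exact} and \ref{rigid} require $\theta$ to be fixed. For fixed $\theta$ and large $n$ we know no examples besides equators and Clifford hypersurfaces, and we do not decide whether others exist.
\end{remark}

\section{Tubes around minimal hypersurfaces}\label{tubes}

We refer to \cite{Gray} for the geometry of tubes. By Frankel's theorem $\Sigma$ is connected, so it divides $\Sn$ into two domains. We write $p\in\mathbb{R}^{n+1}$ for the position vector of $\Sigma$ and $\nu$ for a unit normal. The shape operator $A=-d\nu$ has eigenvalues $\lambda_1,\dots,\lambda_m$, and $S=|A|^2$. For a scalar or vector valued function $f$ on $\Sigma$, we denote by $\av f$ its average and put
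$$\|f\|=\av{|f|^2}^{1/2},\qquad \sd(f)=\|f-\av f\| .$$
Minimality and the Codazzi equations give
\begin{equation}\label{basic}
\Delta p=-mp,\qquad\Delta\nu=-S\nu,\qquad\dv A=0,\qquad\dv A^2=\tfrac12\nabla S ,
\end{equation}
and Simons' formula \cite{Si} gives $\av{S^2}-m\av S=\av{|\nabla A|^2}\geq0$.

The \emph{minimal focal distance} $C(\Sigma)$ is the largest $R$ such that
$$s(\cos r\,p+\sin r\,\nu(p))=|r|\qquad\text{for all }p\in\Sigma,\ |r|\leq R .$$
If $\theta\leq C(\Sigma)$, then $|\lambda_i|\leq\kappa:=\cot\theta$. If $\Sigma$ is not an equator, then $S\geq m$ somewhere, so $\kappa\geq1$ and $C(\Sigma)\leq\pi/4$.

The normal exponential map has Jacobian $J(p,r)=\prod_i(\cos r-\lambda_i\sin r)$. Before the first focal point, and with $t=\tan r$,
\begin{equation}\label{dJ}
\partial_r\log J=-mt-t(1+t^2)\sum_i\frac{\lambda_i^2}{1-\lambda_it}.
\end{equation}
We record two standard consequences, see \cite{HK} and \cite{BGP}.

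\begin{lemma}\label{comparison}
For $0<r<\pi/2$ we have $\mu(s\geq r)\leq\cos^mr$. For $0<\delta<\pi/2$, the function $u$ equal to $u_\delta\circ s$ on $T_\delta(\Sigma)$ and to zero elsewhere satisfies $\Delta u\geq-1$ on $\Sn$ in the sense of distributions.
\end{lemma}

\begin{proof}
Since $\tr A=0$, every normal geodesic has a focal point at distance at most $\pi/2$. By \eqref{dJ}, the density of $s$ under $\mu$ is $\cos^m$ times a non-increasing function on $[0,\pi/2]$. Hence
$$\mu(s\geq r)\leq\int_r^{\pi/2}\cos^m\Big/\int_0^{\pi/2}\cos^m\leq\cos^mr ,$$
where we used $\cos(r+l)\leq\cos r\cos l$.

Away from $\Sigma$, the function $s$ is locally semiconcave, and $\Delta s\leq-m\tan s$ almost everywhere by \eqref{dJ}. The function $u_\delta$ is even, decreasing for $r>0$, and solves $u_\delta''-m\tan r\,u_\delta'=-1$. Thus $\Delta(u_\delta\circ s)\geq-1$ on $\{s<\pi/2\}$, and taking the positive part preserves this inequality.
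\end{proof}

The next lemma follows the proof of the almost-Schur inequality of De Lellis and Topping \cite{DT}.

\begin{lemma}\label{variance}
Suppose that $\Sigma$ is not an equator and that $\kappa^2<m/8$. Then
$${\rm Ric}_\Sigma\geq K:=m-1-\kappa^2>0,\qquad\sd(S)\leq2\kappa\av S^{1/2},\qquad\av S\geq m-4\kappa^2 .$$
\end{lemma}

\begin{proof}
The Gauss equation gives ${\rm Ric}_\Sigma=(m-1)I-A^2$. Solve $\Delta f=S-\av S$. Bochner's formula gives $\|\Hess f\|\leq\|\Delta f\|=\sd(S)$, so by \eqref{basic},
$$\sd(S)^2=-\av{\nabla S\cdot\nabla f}=2\av{A^2\cdot\Hess f}\leq2\kappa\av S^{1/2}\sd(S).$$
Finally, $m\av S\leq\av{S^2}\leq\av S^2+4\kappa^2\av S$, and $\av S>0$.
\end{proof}

We now turn to the model. Formula \eqref{Phi} makes sense for every $\theta\in(0,\pi/2)$, and $\Phi_\theta(-r)=\Phi_{\pi/2-\theta}(r)$. With $t=\tan r$,
\begin{equation}\label{dPhi}
\Phi_\theta'(r)=\cos^2\theta\tan(\theta+r)-\sin^2\theta\cot(\theta+r)=t+\frac{t(1+t^2)}{1+2t\cot2\theta-t^2}.
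\end{equation}
So $\Phi_\theta$ is convex, $\Phi_\theta(r)\geq-\log\cos r$ and $\Phi_\theta''(0)=2$. For $r>0$ we also have $\Phi_\theta'(r)\leq\tan(\theta+r)$ and $\partial_\theta\Phi_\theta(r)>0$.

\begin{lemma}\label{clifford}
Fix $\delta\in(0,\pi/2)$. As $n\to\infty$, uniformly for $\theta_j$ in compact subsets of $(0,\min\{\pi/4,\pi/2-\delta\})$,
$$W_{j,\delta}=(1+o(1))\,\frac{\sqrt\pi\;e^{m\Phi_{\theta_j}(\delta)}}{m^{3/2}\,\Phi_{\theta_j}'(\delta)} .$$
\end{lemma}

\begin{proof}
Put $J=e^{-m\Phi_{\theta_j}}$, extended by zero for $r\leq-\theta_j$. The mean exit time depends only on the signed distance $r$, and it solves $(Jw')'=-J$. Put $I_\pm(r)=\int_0^rJ(\pm l)^{-1}dl$. Green's formula on an interval gives
$$W_{j,\delta}=\Big(\frac1{I_+(\delta)}+\frac1{I_-(\delta)}\Big)^{-1}\int_{-\delta}^\delta hJ\,dr,\qquad h(\pm r)=1-\frac{I_\pm(r)}{I_\pm(\delta)}\quad(r\geq0).$$
If $\delta\geq\theta_j$ there is no exit on the negative side, and the formula holds with $I_-(\delta)=\infty$ and $h=1$ on that side.

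Laplace's method gives $I_+(\delta)\sim e^{m\Phi_{\theta_j}(\delta)}/(m\Phi'_{\theta_j}(\delta))$. It also gives $\int hJ\sim\sqrt{\pi/m}$, because $h\to1$ uniformly on $[-\delta/2,\delta/2]$. If $\delta<\theta_j$, then $\Phi_{\theta_j}(-r)\geq\Phi_{\pi/4}(r)$ on $[0,\delta]$, and $\Phi_{\pi/4}(\delta)-\Phi_{\theta_j}(\delta)$ has a positive lower bound. So $I_-(\delta)/I_+(\delta)\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{gap}}

The main estimate is the following. Its term involving $\sigma$ will be needed only for Theorem \ref{exact}.

\begin{prop}\label{abp}
Suppose that $\Sigma$ is not an equator, $\theta\leq C(\Sigma)$, $\kappa^2<m/8$ and $0<r<\pi/2-\theta$. Put
$$\sigma=\max\Big\{1,\frac{\av S}m\Big\},\qquad\beta=\frac{\tan r}{1+(\kappa-\kappa^{-1})\tan r}.$$
Then, with an absolute constant $C$,
$$\mu(s\geq r)\leq Cn^3\exp\Big(-m\Phi_\theta(r)-\frac{m\beta^2}8\Big(1-\frac1\sigma\Big)+\frac{4\sqrt m}{\cos(\theta+r)}\Big).$$
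\end{prop}

\begin{proof}
Since $\tan r<\kappa$, we have $0<\beta<1/\kappa$. The choice of $\nu$ is arbitrary, so it suffices to estimate the part $E$ of $\{s\geq r\}$ lying in the domain into which $\nu$ points.

\smallskip
\emph{Step 1: a linear constraint on $E$.}
Let $x\in E$, $p\in\Sigma$ and $0\leq\omega\leq\theta$. The point $\cos\omega\,p-\sin\omega\,\nu$ lies on the other side of $\Sigma$, at distance $\omega$ from it. Its distance to $x$ is therefore at least $r+\omega$. With $\gamma=\tan\omega$ this reads
$$x\cdot p-\gamma\,x\cdot\nu\leq\cos r-\gamma\sin r,\qquad0\leq\gamma\leq1/\kappa .$$
For $\gamma\geq0$ define
$$b(\gamma)=\cos r-\gamma\sin r+2(\gamma-1/\kappa)_+ .$$
Then $b(\gamma)\geq\cos r-\kappa^{-1}\sin r\geq\cos(\theta+r)>0$. Let $\widehat E=\{\rho x:x\in E,\ 0\leq\rho\leq1\}$. Since $|x\cdot\nu|\leq1$ and $b>0$, we get
\begin{equation}\label{constraint}
\xi\cdot p-\gamma\,\xi\cdot\nu\leq b(\gamma)\qquad\forall\,\xi\in\widehat E,\ p\in\Sigma,\ \gamma\geq0 .
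\end{equation}

\smallskip
\emph{Step 2: the covering argument.}
On $\Sigma$ put
$$B=I+\frac\beta\sigma A,\qquad\gamma=\frac{\beta S}{m\sigma},\qquad a=\frac{\av{b(\gamma)}}{\av{(\det B)^{1/m}}}.$$
The tensor $B$ is positive definite and divergence free. The equation
$$\dv(B\nabla\psi)=m\big(a(\det B)^{1/m}-b(\gamma)\big)$$
has a Lipschitz right-hand side with zero average, so it has a solution $\psi\in C^2(\Sigma)$. Consider the $C^1$ map
$$\Theta\colon\Sigma\times\mathbb{R}^2\to\mathbb{R}^{n+1},\qquad\Theta(p,y,z)=\nabla\psi(p)+y\,\nu(p)+z\,p .$$
Its Jacobian is $|\det M|$, where $M=\Hess\psi-yA+zI$.

Given $\xi\in\widehat E$, let $p$ minimize $\psi(p)-\xi\cdot p$ on $\Sigma$, and put $y=\xi\cdot\nu$ and $z=\xi\cdot p$. Then $\xi=\Theta(p,y,z)$, $y^2+z^2\leq1$ and $M\geq0$. By minimality and \eqref{constraint},
$$\tr(BM)=\dv(B\nabla\psi)+m(z-\gamma y)\leq ma(\det B)^{1/m}.$$
The arithmetic--geometric mean inequality gives $\det M\leq a^m$. Hence, by the area formula,
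$$\frac{\mu(E)\vol(\Sn)}{n+1}=\vol(\widehat E)\leq\pi\vol(\Sigma)\,a^m .$$
For $|l|\leq1/(4\kappa m)<\theta$ we have $J(p,l)\geq(1-\frac1{2m})^m\geq\frac12$, so $\vol(\Sigma)\leq4\kappa m\vol(\Sn)$. With Jensen's inequality we obtain
\begin{equation}\label{cover}
\mu(E)\leq Cn^3a^m\leq Cn^3\,\av{b(\gamma)}^m\,e^{-\av{\log\det B}} .
\end{equation}

\smallskip
\emph{Step 3: the two averages.}
We have $\av\gamma=\beta\min\{1,\av S/m\}$. By Lemma \ref{variance} and $\beta\kappa<1$,
$$\beta-\frac2{\sqrt m}\leq\av\gamma\leq\beta<\frac1\kappa,\qquad2\av{(\gamma-1/\kappa)_+}\leq\av{|\gamma-\av\gamma|}\leq\sd(\gamma)\leq\frac2{\sqrt m}.$$
Since $\cos r-\beta\sin r\geq\cos(\theta+r)$, it follows that
\begin{equation}\label{first}
\log\av{b(\gamma)}\leq\log(\cos r-\beta\sin r)+\frac4{\sqrt m\,\cos(\theta+r)} .
\end{equation}

For the determinant we use Bennett's two-point comparison \cite{Be}. Let $\Lambda$ be the random variable equal to $-\kappa$ with probability $\sin^2\theta$ and to $1/\kappa$ with probability $\cos^2\theta$. It has mean $0$ and second moment $1$. Let $\ell(\lambda)=\log(1+\beta\lambda)$, and let $P$ be the quadratic polynomial which agrees with $\ell$ at $-\kappa$ and is tangent to $\ell$ at $1/\kappa$. Since $\ell'''>0$, we have $\ell\geq P$ on $[-\kappa,\infty)$. The leading coefficient of $P$ is a value of $\ell''/2$ on $[-\kappa,1/\kappa]$, so it is at most $-\beta^2/8$.

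The numbers $\lambda_i(p)/\sigma$ are at least $-\kappa$. Averaged over $i$ and $p$, they have mean $0$ and second moment at most $1/\sigma$. Therefore
\begin{equation}\label{second}
\frac1m\av{\log\det B}\geq\mathbb{E}\,\ell(\Lambda)+\frac{\beta^2}8\Big(1-\frac1\sigma\Big).
\end{equation}
Finally, $\Lambda^2=1-(\kappa-\kappa^{-1})\Lambda$, and our choice of $\beta$ makes
$$(1+\beta\Lambda)(\cos r-\Lambda\sin r)=\cos r-\beta\sin r$$
hold for both values of $\Lambda$. Thus $\mathbb{E}\,\ell(\Lambda)=\log(\cos r-\beta\sin r)+\Phi_\theta(r)$. Substituting \eqref{first} and \eqref{second} into \eqref{cover} proves the proposition.
\end{proof}

The next lemma converts a volume bound into a bound for the exit time at every point of $\Sigma$.

\begin{lemma}\label{convert}
Let $0<\delta<\pi/2$ and $n\geq n_0(\delta)$. Then
$$w^\Sigma_\delta(x)\geq\frac1{32\,n^2\,\mu(s\geq\delta-1/n)}\qquad\forall x\in\Sigma .$$
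\end{lemma}

\begin{proof}
Put $v=\mu(s\geq\delta-1/n)$. If $v=0$, the tube is the whole sphere and there is nothing to prove. For large $n$ we have $v\leq1/4$, by Lemma \ref{comparison}, and $u_\delta(0)\geq8$.

The function $\chi=\min\{1,n(\delta-s)_+\}$ belongs to $H^1_0(T_\delta(\Sigma))$ and takes values in $[0,1]$. Let $P_t^D$ be the Dirichlet heat semigroup of the tube. By the spectral theorem,
$$\mathbb{P}_\mu(\tau>t)\geq\int\chi\,P^D_t\chi\,d\mu\geq\int\chi^2d\mu-t\int|\nabla\chi|^2d\mu\geq\frac34-tn^2v .$$
Take $t=1/(4n^2v)$, so that this probability is at least $1/2$.

Now let $x\in\Sigma$. By Lemma \ref{comparison}, $u(X_l)+l$ is a continuous submartingale. Stopping it at $\min\{\tau,1\}$ gives $u_\delta(0)\leq u_\delta(0)\mathbb{P}_x(\tau>1)+1$, so $\mathbb{P}_x(\tau\leq1)\leq1/8$. The expansion in spherical harmonics shows that, for large $n$, the density of $X_1$ with respect to $\mu$ is at least $1-\sum_{i\geq1}(n+1)^ie^{-in}\geq1/2$. By the Markov property,
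$$\mathbb{P}_x(\tau>1+t)\geq\tfrac12\mathbb{P}_\mu(\tau>t)-\mathbb{P}_x(\tau\leq1)\geq\tfrac18 .$$
Hence $w^\Sigma_\delta(x)\geq t/8$.
\end{proof}

We can now finish the proof of the theorem. If $\kappa^2<m/8$, assertion i) follows from Proposition \ref{abp}. If $\kappa^2\geq m/8$, the inequality $\Phi_\theta'(r)\leq\tan(\theta+r)$ gives
$$m\big(\Phi_\theta(\delta)+\log\cos\delta\big)\leq m\log\frac{\cos\theta\cos\delta}{\cos(\theta+\delta)}\leq\frac{m\sin\theta\sin\delta}{\cos(\theta+\delta)}\leq\frac{\sqrt{8m}}{\cos(\theta+\delta)},$$
and i) follows from Lemma \ref{comparison}. Assertion ii) follows from Lemma \ref{convert} and from i) at the radius $\delta-1/n$, because $m(\Phi_\theta(\delta)-\Phi_\theta(\delta-1/n))\leq\tan(\theta+\delta)$.

For the optimality, fix $\theta<\pi/4$ and choose $j$ with $\theta<\theta_j\leq\theta+O(1/n)$. Lemma \ref{clifford} gives $W_{j,\delta}=O(e^{m\Phi_\theta(\delta)})$. Integrating $e^{-m\Phi_{\theta_j}}$ over $[\delta,\delta+1/m]$ shows that $\mu(\Sn\setminus T_\delta(\Cl_j))$ is at least a constant multiple of $m^{-1}e^{-m\Phi_\theta(\delta)}$. \qed

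\subsection{Proof of Corollary \ref{corgap}}

Here $\delta<C(\Sigma)\leq\pi/4$, so we may take $\theta=\delta$ in Theorem \ref{gap}. Put $h(r)=\int_r^\delta\cos^{-m}$. By \eqref{dJ}, $h\circ s$ is subharmonic on $T_\delta(\Sigma)\setminus\Sigma$, while $w^\Sigma_\delta$ is superharmonic. Both vanish on $\partial T_\delta(\Sigma)$. Moreover $h(0)\leq\delta\cos^{-m}\delta$ and $u_\delta\leq\delta h$. The maximum principle gives
$$w^\Sigma_\delta\geq\frac{\min_\Sigma w^\Sigma_\delta}{h(0)}\,h\circ s\geq\frac{\cos^m\delta}{\delta^2}\Big(\min_\Sigma w^\Sigma_\delta\Big)\,u_\delta\circ s .$$
The inequality follows, since $\Phi_\delta(\delta)+\log\cos\delta=\Gamma(\delta)$. By \eqref{equator}, $u_\delta(0)\geq c_\delta n^{-2}\cos^{-m}\delta$, so the Clifford hypersurfaces with $\delta<\theta_j\leq\delta+O(1/n)$ show that $\Gamma(\delta)$ is optimal. \qed

\section{Proof of Theorem \ref{exact}}

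We use Theorem \ref{rigid}, which is proved independently in the next section. Here $c$ and $C$ denote positive constants depending on $\theta$ and $\delta$, and $n$ is large. Since $\theta_k=\theta+O(1/n)$, Lemma \ref{clifford} gives
\begin{equation}\label{Wk}
W_{k,\delta}\leq Ce^{m\Phi_\theta(\delta)} .
\end{equation}

Suppose first that $\Sigma$ is not a Clifford hypersurface. By Theorem \ref{rigid}, $\sigma\geq3/2$. Proposition \ref{abp} with $r=\delta-1/n$, together with Lemma \ref{convert}, gives $w^\Sigma_\delta\geq e^{m\Phi_\theta(\delta)+cn}$ on $\Sigma$. In view of \eqref{Wk}, this proves the last assertion of the theorem.

Suppose now that $\Sigma=\Cl_j$. The hypothesis $C(\Sigma)\geq\theta$ means that $j\geq k$, and we must show that $W_{j,\delta}>W_{k,\delta}$ when $j>k$. Fix $\theta'$ with $\theta<\theta'<\min\{\pi/4,\pi/2-\delta\}$. If $\theta_j\geq\theta'$, the claim follows from \eqref{Wk} and Theorem \ref{gap} applied with $\theta'$, because $\Phi_{\theta'}(\delta)>\Phi_\theta(\delta)$.

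For $\vartheta\in[\theta,\theta']$ we have $\partial_\vartheta\Phi_\vartheta(\delta)\geq c$ and $|\partial_\vartheta\log\Phi'_\vartheta(\delta)|\leq C$. So if $\theta_j<\theta'$, Lemma \ref{clifford} gives
$$\log\frac{W_{j,\delta}}{W_{k,\delta}}\geq(cm-C)(\theta_j-\theta_k)-o(1).$$
This is positive, since $\theta_j-\theta_k\geq\sin^2\theta_j-\sin^2\theta_k\geq1/m$. \qed

\section{Proof of Theorem \ref{rigid}}

Assume that $\Sigma$ is not an equator. In this section $c$ and $C$ denote positive constants depending only on $\theta$, and $n$ is large in terms of $\theta$. Since $S\leq\kappa^2m$, Lemma \ref{variance} gives
\begin{equation}\label{S}
{\rm Ric}_\Sigma\geq K\geq n-C,\qquad\av S\geq m-C,\qquad\sd(S)\leq C\sqrt n .
\end{equation}
In particular ${\rm diam}(\Sigma)\leq C$, and the Poincar\'e inequality $K\sd(f)^2\leq\|\nabla f\|^2$ holds.

For matrices, $q\cdot q'$ and $|q|$ denote the Hilbert--Schmidt product and norm, and $|q|_{\rm op}$ is the operator norm. To a symmetric $(n+1)\times(n+1)$ matrix $q$ we associate three functions on $\Sigma$:
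$$f_q=qp\cdot p,\qquad N_q=qp\cdot\nu,\qquad G_q=q\nu\cdot\nu .$$
Their gradients are bounded by $C(|qp|+|q\nu|)$. Direct differentiation gives
\begin{align}
qp&=f_q\,p+N_q\,\nu+\tfrac12\nabla f_q,\label{q1}\\
\tfrac12\Hess f_q&=q|_{T\Sigma}+N_qA-f_qI,\label{q2}\\
\tfrac12(\Delta+2n)f_q&=\tr q-G_q .\label{q3}
\end{align}

\smallskip
\emph{Step 1: the bottom of the spectrum.}
Given a smooth function $f$ on $\Sigma$, regard $\nabla f$ as a map into $\mathbb{R}^{n+1}$. Its differential satisfies $|d\nabla f|^2=|\Hess f|^2+|A\nabla f|^2+|\nabla f|^2$. Bochner's formula then gives
\begin{equation}\label{bochner}
\|\Delta f\|^2\geq\|d\nabla f\|^2+(n-C)\|\nabla f\|^2 .
\end{equation}
Let $\mathcal L$ be the span of the constants and the coordinate functions, which is invariant under $\Delta$. If $f\perp\mathcal L$, then $\av{\nabla f}=m\av{fp}=0$. Applying the Poincar\'e inequality to the components of $\nabla f$ in \eqref{bochner}, we get $\|\Delta f\|^2\geq(2n-C)\|\nabla f\|^2$. Hence
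\begin{equation}\label{spec}
-\Delta\geq2n-C\quad\text{on }\mathcal L^\perp .
\end{equation}

We have $\|\nu\|=1$ and $\|(\Delta+\av S)\nu\|=\sd(S)\leq C\sqrt n$. So $\av S$ lies within $C\sqrt n$ of the spectrum of $-\Delta$, which is contained in $\{0,m\}\cup[2n-C,\infty)$. If $C_\theta$ is large enough, the hypothesis of the theorem and \eqref{S} force
\begin{equation}\label{near}
\|S-m\|\leq C\sqrt n .
\end{equation}

\smallskip
\emph{Step 2: the normal is almost linear.}
For a unit vector $e$, the Poincar\'e inequality gives $\sd(\nu\cdot e)\leq C/\sqrt n$. Since $\av{S\nu}=0$, we also have $\av S\,|\av{\nu\cdot e}|\leq\sd(S)\sd(\nu\cdot e)\leq C$. Averaging \eqref{q3}, we conclude that
\begin{equation}\label{moments}
|\av{\nu\otimes\nu}|_{\rm op}\leq C/n,\qquad n\av{p\otimes p}=I-\av{\nu\otimes\nu}.
\end{equation}

Put $Q_0=n\av{\nu\otimes p}$. This matrix has trace zero, and $|Q_0|_{\rm op}\leq C$ by \eqref{moments}. It is symmetric, because every Killing field of $\Sn$ has zero flux through $\Sigma$.

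Let $\Pi$ be the orthogonal projection onto the span of the coordinate functions, acting on vector valued maps componentwise. Thus $\Pi V=\av{V\otimes p}\av{p\otimes p}^{-1}p$. By \eqref{near}, $\|(\Delta+m)\nu\|\leq C\sqrt n$, so \eqref{spec} gives $\|\nu-\Pi\nu\|\leq C/\sqrt n$. With \eqref{moments} this yields $\|Q_0p-\nu\|\leq C/\sqrt n$. In particular,
\begin{equation}\label{Q0}
\|\nabla f_{Q_0}\|\leq C/\sqrt n,\qquad|Q_0|^2=n\av{N_{Q_0}}\geq n/2 .
\end{equation}

\smallskip
\emph{Step 3: the best quadric.}
Let $\mathcal V$ be the space of symmetric matrices orthogonal to $I$ and $Q_0$. We claim that
\begin{equation}\label{coercive}
|q|\leq C\sqrt n\,\|\nabla f_q\|,\qquad|q|\leq Cn\sd(f_q),\qquad\sd(G_q)\leq C\sd(f_q)\qquad\forall q\in\mathcal V .
\end{equation}
By \eqref{moments} and the Poincar\'e inequality, each of $f_q$, $N_q$, $G_q$ has standard deviation at most $C|q|/n$. Also $\av{N_q}=q\cdot Q_0/n=0$, and $|\av{f_q}|\leq|q|/n$ by \eqref{q3}. Hence \eqref{q1} gives
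$$\frac{|q|^2}{2n}\leq\|qp\|^2\leq\frac{C|q|^2}{n^2}+\frac14\|\nabla f_q\|^2 ,$$
which proves the first inequality. Multiplying \eqref{q3} by $f_q-\av{f_q}$ and averaging gives
$$\|\nabla f_q\|^2\leq2n\sd(f_q)^2+C\sd(f_q)|q|/n .$$
This proves the second inequality, and the third follows from it.

Let $q_1\in\mathcal V$ minimize $\|\nabla f_{Q_0+q_1}\|$. Then $-\nabla f_{q_1}$ is an orthogonal projection of $\nabla f_{Q_0}$, so $|q_1|\leq C$ by \eqref{Q0} and \eqref{coercive}. Put $Q=Q_0+q_1+\alpha I$, with $\alpha$ chosen so that $\av{f_Q}=0$, and write
$$F=f_Q,\qquad N=N_Q,\qquad Y=\tfrac12(\Delta+2n)F=\tr Q-G_Q .$$
We have
\begin{equation}\label{Q}
|Q|_{\rm op}\leq C,\qquad|Q|^2\geq n/2,\qquad\|\nabla F\|\leq C/\sqrt n .
\end{equation}
Since $\av Y=0$, we also have $|\tr Q|=|\av{G_Q}|\leq C$. Moreover $|\nabla Y|\leq C$, and so $\|Y\|\leq C/\sqrt n$. We are going to prove that $F=0$.

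\smallskip
\emph{Step 4: $Y$ controls $F$.}
We claim that
\begin{equation}\label{control}
n\|F\|+\sqrt n\,\|\nabla F\|\leq C\|Y\| .
\end{equation}
Consider the matrix $H=\av{\nabla F\otimes p}$, which satisfies $H\cdot D=\av{\nabla F\cdot Dp}$ for every matrix $D$. This product vanishes in three cases:
\begin{itemize}
\item for $D=I$, because $\nabla F\perp p$;
\item for $D\in\mathcal V$, by the choice of $q_1$;
\item for $D$ skew-symmetric, because the tangential part of a Killing field is divergence free on a minimal hypersurface.
\end{itemize}
So $H$ is a multiple of $Q_0$, and $H\cdot Q_0=H\cdot Q=\frac12\|\nabla F\|^2$. By \eqref{moments}, \eqref{Q0} and \eqref{Q},
$$\|\Pi\nabla F\|\leq C\sqrt n\,|H|\leq C\|\nabla F\|^2\leq C\|\nabla F\|/\sqrt n .$$

Write $F=e\cdot p+F_1$ with $F_1\perp\mathcal L$. Then $|e|\leq C\|\nabla F\|$ and $\nabla(e\cdot p)=e-(e\cdot p)p-(e\cdot\nu)\nu$. By \eqref{moments}, $\|\Pi\nabla(e\cdot p)\|\leq C|e|/\sqrt n$. Thus $\|\Pi\nabla F_1\|\leq C\|\nabla F\|/\sqrt n$, and $\av{\nabla F_1}=0$. Apply \eqref{spec} to the components of $\nabla F_1-\Pi\nabla F_1$, and insert the result in \eqref{bochner}. We obtain
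$$\|\Delta F_1\|^2\geq3n\|\nabla F_1\|^2-C\|\nabla F\|^2 .$$
For every real $\lambda$ we have $(\lambda-2n)^2\geq\frac12\lambda(\lambda-3n)+\frac14n\lambda$. Expanding $F_1$ in eigenfunctions gives
$$\|(\Delta+2n)F_1\|^2\geq\tfrac n4\|\nabla F_1\|^2-C\|\nabla F\|^2 .$$
The linear part satisfies $\|(\Delta+2n)(e\cdot p)\|^2\geq n\|\nabla(e\cdot p)\|^2$. Adding the two, we get $4\|Y\|^2\geq(\frac n4-C)\|\nabla F\|^2$. With the Poincar\'e inequality, this proves \eqref{control}. In particular $\|F\|\leq Cn^{-3/2}$.

\smallskip
\emph{Step 5: $|N|\geq c$ everywhere on $\Sigma$.}
Let $P_t$ be the heat semigroup of $\Sigma$. Since ${\rm Ric}_\Sigma\geq K$, we have the gradient estimate $|\nabla P_tf|\leq e^{-Kt}\sup|\nabla f|$ and Wang's Harnack inequality
$$(P_tf(x))^2\leq P_t(f^2)(y)\,\exp\Big(\frac{K\dist_\Sigma(x,y)^2}{e^{2Kt}-1}\Big),$$
see \cite{Wa} and \cite{BGL}. The first gives $\sup|P_lY|\leq Ce^{-Kl}$. Take $t=(\log n)/(2n)$. Averaging the second in $y$ gives $\sup|P_tF|\leq C\|F\|$. Since
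$$F=e^{2nt}P_tF-2\int_0^te^{2nl}P_lY\,dl ,$$
we conclude that
\begin{equation}\label{sup}
\sup_\Sigma|F|\leq Cn\|F\|+C\int_0^te^{(2n-K)l}dl\leq C/\sqrt n .
\end{equation}

Suppose that $\kappa|N(p)|\leq1/8$ at some point $p$. By \eqref{Q}, the restriction of $Q$ to $T_p\Sigma$ has squared norm at least $n/2-C$. So there is a unit vector $v\in T_p\Sigma$ with $|Qv\cdot v|\geq1/2$. Let $\zeta$ be the geodesic of $\Sigma$ with $\zeta'(0)=v$. The functions $Q\zeta'\cdot\zeta'$ and $N\circ\zeta$ are $C$-Lipschitz. By \eqref{q2} and \eqref{sup}, $|(F\circ\zeta)''|\geq1/2$ on an interval $[0,l_0]$, where $l_0>0$ depends only on $\theta$. Then
$$\big|F(\zeta(0))-2F(\zeta(l_0/2))+F(\zeta(l_0))\big|\geq l_0^2/8 ,$$
which contradicts \eqref{sup}. Hence $|N|>1/(8\kappa)$ on $\Sigma$.

\smallskip
\emph{Step 6: $F$ vanishes.}
By \eqref{q1}, $N\nu=Qp-Z$, where $Z=Fp+\frac12\nabla F$. Multiply the identity $Y=\tr Q-Q\nu\cdot\nu$ by $N^2$. Since $|Q|_{\rm op}$, $\tr Q$ and $Z$ are bounded, we find that
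\begin{equation}\label{key}
|N^2Y-f_q|\leq C|Z|,\qquad\text{where }q=(\tr Q)\,Q^2-Q^3 .
\end{equation}
By \eqref{control}, $\|Z\|\leq C\|Y\|/\sqrt n$, and therefore $\|f_q\|\leq C\|Y\|$.

Decompose $q=a_0I+a_1Q+q'$ with $q'\in\mathcal V$. Here $|a_1|=|q\cdot Q_0|/|Q_0|^2\leq C$, because $|q|\leq C\sqrt n$. By \eqref{coercive} and \eqref{control},
$$\sd(G_q)\leq C\|Y\|+C\sd(f_{q'})\leq C\big(\|Y\|+\|f_q\|+\|F\|\big)\leq C\|Y\| .$$
The operator $\Delta+2n$ is self-adjoint and $\av F=0$, so \eqref{q3} gives
$$|\av{Yf_q}|=|\av{F(\tr q-G_q)}|\leq\|F\|\sd(G_q)\leq C\|Y\|^2/n .$$
Now multiply $N^2Y-f_q$ by $Y$ and take the average. By Step 5 and \eqref{key},
$$c\|Y\|^2\leq\av{N^2Y^2}\leq|\av{Yf_q}|+C\|Y\|\,\|Z\|\leq C\|Y\|^2/\sqrt n .$$
For large $n$ this forces $Y=0$, and then $F=0$ by \eqref{control}.

\smallskip
\emph{Step 7: identification of the quadric.}
By \eqref{key}, $f_q=0$. So $f_{q'}$ is constant, which gives $q'=0$ by \eqref{coercive}, and then $a_0=0$. Thus
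$$Q\big(Q^2-(\tr Q)Q+a_1I\big)=0 ,$$
and $Q$ has at most two distinct nonzero eigenvalues. On $\Sigma$ we have $Qp\cdot p=0$ and $|Qp|=|N|\geq c$, so there are exactly two, of opposite signs.

The compact hypersurface $\Sigma$ is open and closed in the smooth hypersurface $\{x\in\Sn:Qx\cdot x=0,\ Qx\neq0\}$. If $\ker Q\neq0$, every component of this set accumulates on $\ker Q$, contradicting $|Qp|\geq c$. Hence $\ker Q=0$, and $\Sigma$ is a component of a product of two round spheres. Neither factor has dimension zero, since $\Sigma$ is minimal and is not an equator. Minimality determines the radii, so $\Sigma$ is a Clifford hypersurface. \qed

\end{document}
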